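# Approximation Schemes for the Sparsest Representation over Spikes, Sines, and Generic Gabor Dictionaries of Prime Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies the sparsest representation of an arbitrary signal over two families of dictionaries with bounded redundancy and a prime number $p$ of frequencies. For each fixed $\varepsilon>0$, a deterministic polynomial-time algorithm represents every signal, given exactly over $\mathbb Q(e^{2\pi i/p})$, with at most $1+\varepsilon$ times the least possible number of atoms. The first family combines impulses with boundedly many Fourier and chirp bases. Here, in large dimension $d$, the algorithm lists all representations with at most $(1-\varepsilon)d$ terms, which is nearly twice the limit for uniqueness. The second family consists of Gabor dictionaries with any number of time frames and a window whose length is a multiple of the hop and at most $p$. For large $p$, the result covers all but a fraction $O(1/p)$ of the nowhere-zero integer windows, counted modulo $p$, as well as explicit truncated Gaussians.**

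**The algorithms extend to $m$-term approximation of inexact data, using at most $(1+\varepsilon)m$ atoms and losing a factor in the error that is exponential in a polynomial of the dictionary size.**

***Index Terms*—Approximation algorithms, Gabor dictionaries, list decoding, mutually unbiased bases, sparse representation.**

## I. Introduction

A recording may contain both clicks and tones, or tones that start and stop. To describe it economically, one expands it in a redundant dictionary, such as impulses together with sinusoids, or the windowed sinusoids of a Gabor system. Redundancy gives each signal many expansions, and we would like to find a short one.

Tropp [1] opens his study of greedy pursuit with these two dictionaries. He asks for efficient algorithms that, over a given class of dictionaries, are nearly optimal for *every* input. His answer applies when the number of terms is below roughly the reciprocal of the coherence. For spikes and sines in dimension $d$, this permits about $\sqrt d$ terms. For a Gabor dictionary whose neighboring atoms are strongly correlated, it permits only a bounded number.

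Two obstacles stand in the way of a general answer. Beyond the coherence bound, small sets of atoms can be very badly conditioned. Beyond about $d/2$ terms, sparse representations cease to be unique in every redundant dictionary, so no theory based on unique recovery can cover all signals. This paper passes both obstacles, in the sense of polynomial-time computation, when the number of frequencies is prime.

### A. Major Results

Let $p$ be an odd prime, and put $\zeta=e^{2\pi i/p}$. Write $\operatorname{opt}(s)$ for the least number of atoms that represent a signal $s$ with complex coefficients. Fix an integer $J\ge1$, which bounds the redundancy, and a rational $\varepsilon\in(0,1)$. All algorithms are deterministic, and the exponents in their running times depend on $J$ and $\varepsilon$.

Choose a set $T\subset\{0,\dots,p-1\}$ of $d\ge p/J$ sample times and between one and $J$ chirp rates $a\in\{0,\dots,p-1\}$. The *spike–chirp dictionary* in $\mathbb C^T$ consists of the $d$ impulses and, for each chosen rate, the atoms
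$$t\mapsto\zeta^{at^2+bt},\qquad 0\le b<p.$$
When $d=p$, it is a union of mutually unbiased bases. The single rate $a=0$ gives spikes and sines.

**Theorem A:** Suppose that $d\ge4J/\varepsilon$. Given a spike–chirp dictionary and any signal $s\in\mathbb Q(\zeta)^T$, one can list in polynomial time all representations of $s$ with at most $(1-\varepsilon)d$ terms. Consequently, one can represent every such signal in polynomial time with at most $(1+\varepsilon)\operatorname{opt}(s)$ atoms.

The listing cannot be extended to $d$ terms. By [2], a generic signal of length $p$ has $\binom{2p}{p}$ representations by $p$ spikes and sines.

Next, choose a hop $h$ and a window length $n$ with
$$h\mid n,\qquad n\le p\le Jh.$$
A *window* is a function $w$ on $\mathbb Z$ whose support is exactly $\{0,\dots,n-1\}$. The *Gabor dictionary* with $M$ frames has dimension $d=(M-1)h+n$ and atoms
$$t\mapsto w(t-ah)\,\zeta^{b(t-ah)},\qquad 0\le a<M,\quad 0\le b<p.$$

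**Theorem B:** There is a constant $c=c(J,\varepsilon)$ with the following property. Let $p\ge c$, and assume one of two conditions.

1. The window is integer-valued, and its reduction modulo $p$ avoids an exceptional set that occupies at most a fraction $c/p$ of $\mathbb F_p^n$. This set depends on neither $M$ nor the signal.
2. The window is the truncated Gaussian $w(t)=z^{t(t-n+1)}$, where $z\in(0,1)$ is a rational number whose reduced numerator is divisible by $p$.

Then one can represent every signal $s\in\mathbb Q(\zeta)^d$ in polynomial time with at most $(1+\varepsilon)\operatorname{opt}(s)$ Gabor atoms.

To meet the first condition, quantize any positive window to positive integers, as finely as desired. Then add to each sample an independent uniform element of $\{0,\dots,p-1\}$. With probability at least $1-c/p$, the resulting window works for all signals and all $M$.

The last result removes the need for exact algebraic data.

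**Theorem C:** Take a dictionary covered by Theorem A or B, scaled so that each entry is a power of $\zeta$ times an integer of at most $\lambda$ bits. Given any $s\in\mathbb Q(i)^d$ and any $m$, one can compute in polynomial time an approximant $\tilde s$ with at most $(1+\varepsilon)m$ atoms such that
$$\|s-\tilde s\|_2\le C\,\|s-s_{\rm opt}\|_2,\qquad \log C=O(d^4+\lambda d^3),$$
where $s_{\rm opt}$ is an optimal $m$-term approximant. In the setting of Theorem A, $m$ atoms suffice when $m\le(1-\varepsilon)d$.

These are results about computational complexity. The exponents are large, and the size of $C$ means that the data must carry polynomially many accurate digits. We do not obtain the tolerance to noise that greedy pursuit enjoys below the coherence bound.

## II. Background

### A. Definitions

Rescaling an atom does not affect sparsity, so atoms are not normalized. We identify a dictionary with the matrix $\Phi$ of its atoms, and $\|x\|_0$ counts the nonzero entries of $x$.

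Fix a complex number $\theta$ with $\theta^2=\zeta-1$, and let $K=\mathbb Q(\theta)$. The number $\theta$ is a root of the Eisenstein polynomial $((1+x^2)^p-1)/x^2$. Therefore
$$v\Big(\sum_{i<2(p-1)}x_i\theta^i\Big)=\min_i\big(2(p-1)\operatorname{ord}_p(x_i)+i\big),\qquad x_i\in\mathbb Q,$$
defines a valuation on $K$. Its ring $\mathcal O=\{x:v(x)\ge0\}$ has residue field $\mathcal O/\theta\mathcal O=\mathbb F_p$. Each element of $\mathcal O$ has a unique expansion in powers of $\theta$ with *digits* in $\{0,\dots,p-1\}$. The valuation of a vector is the least valuation of its entries.

Elements of $K$ are stored by their rational coordinates. "Polynomial" means polynomial in $p$, $d$, and the bit length of the input. Linear algebra over $K$ takes polynomial time, since it is linear algebra over $\mathbb Q$ in a dimension $2(p-1)$ times as large.

Put $[b]=(\zeta^b-1)/(\zeta-1)$, so that $[b]\equiv b\pmod\theta$. For integers $0\le b,x<p$, the binomial theorem gives
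$$\zeta^{bx}=\sum_{i<p}\theta^{2i}[b]^i\binom xi. \tag{1}$$

### B. Tools

Let $V_D$ be the matrix $(b^i)$ over $\mathbb F_p$, with rows $0\le i<D$ and columns $b\in\mathbb F_p$. For $D\le p$, any $D$ of its columns are independent.

**Theorem 2.1 (List Decoding):** Fix $\eta\in(0,1)$. Given $D\le p$ and $\sigma\in\mathbb F_p^D$, one can list in time $p^{O_\eta(1)}$ all vectors $e$ with $V_De=\sigma$ and $\|e\|_0\le D-\eta p$.

This says that Reed–Solomon codes over prime fields can be list decoded up to capacity. Neither the theorem nor its proof by "hidden derivatives" is ours. The method is due to Brakensiek, Chen, Putterman, Zhang, and Zheng [3]; see also Jeronimo [4]. These two attributions are from memory, so the Appendix proves the statement we use in full.

We also need two classical facts.

**Proposition 2.2 ([5, Prop. 1.39]):** Given $\alpha\in\mathbb Q^k$ and a rational $\tau\in(0,1)$, one can find in polynomial time $x\in\mathbb Z^k$ and an integer $1\le q\le2^{k^2}\tau^{-k}$ with $\|x-q\alpha\|_\infty\le\tau$.

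**Proposition 2.3 ([6]):** If $f\in\mathbb F_p[x_1,\dots,x_n]$ is nonzero, its order of vanishing, averaged over $\mathbb F_p^n$, is at most $(\deg f)/p$.

### C. Related Work

*1) General dictionaries:* Sparse approximation is NP-hard [7], even when the coherence is an arbitrarily small constant [8]. Abo Khamis, Gilbert, Ngo, and Rudra [9] studied a list version of the problem and its relation to uncertainty principles.

*2) Spikes and sines:* Basis pursuit and orthogonal matching pursuit recover every signal with fewer than $(\sqrt2-\frac12)\sqrt d$ terms [1], [10]. Dragotti and Lu [11] list all representations with $k_1$ spikes and $k_2$ sines when $k_1k_2<d/2$, and hence all those with fewer than $\sqrt{2d}$ terms. This is the strongest published worst-case algorithm that we know. In prime dimension, Tao's uncertainty principle [2] gives uniqueness up to $d/2$ terms, without an algorithm. Candès and Romberg [12] go well beyond $\sqrt d$ for random signals.

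*3) Other structured dictionaries:* Villemoes [13] obtained guarantees for Haar wavelet packets at the cost of a roughly quadratic increase in the number of terms. Akçakaya and Tarokh [14] connected sparse representation in frames with algebraic decoding. We know of no earlier approximation scheme for overlapping Gabor dictionaries.

*4) Methods:* Reduction modulo $\zeta-1$ is a standard route to Chebotarev's theorem [2], [15]. Decoding one digit at a time is familiar for codes over rings [16]. Our count of the branches in the search resembles the analysis of interleaved codes in [17]. Section IV adapts the rounding method of Frank and Tardos [18].

## III. Recovering Sparse Representations

The idea is to measure size with the valuation $v$. After a suitable change of coordinates, the blocks of our dictionaries decouple modulo $\theta$, and each becomes a Reed–Solomon parity-check matrix. We are also free to choose how the checks are divided among the blocks, so that almost none are wasted.

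### A. The Splitting Condition

Let $\Phi=[\Phi_1\ \cdots\ \Phi_B]$ be a matrix over $K$ in which the columns of each block are labeled by distinct elements of $\mathbb F_p$. We say that $\Phi$ *splits with budgets* $D_1,\dots,D_B\le p$ if there are a matrix $G$ and an invertible diagonal matrix $\Delta$, both over $K$, such that $G\Phi\Delta$ has entries in $\mathcal O$ and
$$G\Phi\Delta\equiv\operatorname{diag}(V_{D_1},\dots,V_{D_B})\pmod\theta. \tag{SC}$$
Here each $V_{D_j}$ is restricted to the labels of its block.

**Theorem 3.1 (Listing):** Fix $B$ and $\eta\in(0,1)$. Given $\Phi,G,\Delta$ satisfying (SC) and a signal $s$ over $K$, one can list in polynomial time all complex vectors $c=(c_1,\dots,c_B)$ such that
$$\Phi c=s\quad\text{and}\quad\|c_j\|_0\le D_j-\eta p\ \text{ for every }j. \tag{2}$$

*Proof:* Absorb $\Delta$ into $\Phi$, and put $H=G\Phi$ and $y=Gs$. Call a vector *admissible* if it obeys the sparsity bounds in (2).

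Let $c$ solve (2). The columns of $H$ on its support are independent modulo $\theta$, so they have a left inverse over $\mathcal O$. Hence $c$ is determined by its support, its entries lie in $K$, and $v(c)=v(y)$. If $y=0$, the only candidate is $c=0$. Otherwise, rescale $s$ so that $v(y)=0$. By Cramer's rule, $c$ has polynomial bit length. We can therefore fix a polynomial bound $\nu$ such that every nonzero entry of every solution has valuation less than $\nu$.

We build a tree of depth $\nu$. Its nodes at depth $i$ are the admissible vectors
$$x=\sum_{l<i}\theta^le^{(l)}\quad\text{with}\quad v(y-Hx)\ge i,$$
where each $e^{(l)}$ is a vector of digits. The support of $x$ is the union of the supports of these digit vectors. The children of $x$ are the admissible vectors $x+\theta^ie$ for which
$$He\equiv\theta^{-i}(y-Hx)\pmod\theta. \tag{3}$$
By (SC), this congruence separates into blocks. Theorem 2.1 lists the possibilities in each block. So a node has at most $Z=p^{O(1)}$ children, and we can compute them.

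It remains to bound the size of the tree. Call a child *heavy* if its support contains more than $\eta p/2$ positions outside the support of its parent. Suppose that $e\ne e'$ give two children of $x$. For some $j$, the vector $e_j-e_j'$ is a nonzero element of $\ker V_{D_j}$, so it has more than $D_j$ nonzero entries. At most $D_j-\eta p$ of them lie in the support of $x_j$. Thus one of the two children is heavy.

Each node therefore has at most one child that is not heavy. Since there are at most $Bp$ columns, a path from the root contains at most $2B/\eta$ heavy steps. A node at a given depth is determined by the depths of those steps and the choices made there. Hence each level has at most $(1+\nu Z)^{2B/\eta}$ nodes.

The first $\nu$ digits of a solution $c$ form a node with the same support as $c$. We solve $\Phi c=s$ on the support of every node at depth $\nu$ and report the solutions. □

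The next lemma is our means of verifying (SC).

**Lemma 3.2:** Let $\mathcal L$ be the $\mathcal O$-span of a given basis of the signal space, and let $f_{j,i}$, for $i<D_j$, be distinct members of that basis. Suppose that the atom with label $b$ in block $j$, after multiplication by a given nonzero scalar, belongs to
$$\sum_{i<D_j}\theta^{-e_{j,i}}\gamma_{j,i}(b)f_{j,i}+\theta\mathcal L.$$
Assume that the $e_{j,i}$ are nonnegative integers and that $\gamma_{j,i}(b)\in\mathcal O$ is congruent modulo $\theta$ to a monic polynomial in $b$ of degree $i$. Then (SC) holds, and $G$ can be computed in polynomial time.

*Proof:* Let row $(j,i)$ of $G$ be $\theta^{e_{j,i}}$ times the coordinate functional of $f_{j,i}$. Modulo $\theta$, this row takes the value $\gamma_{j,i}(b)$ on block $j$ and vanishes on the other blocks. Unitriangular integer row operations convert the monic polynomials to the powers $b^i$. □

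### B. Spikes, Sines, and Chirps

**Theorem 3.3:** Assign an even budget $D_a\ge0$ to each chirp rate $a$, with $D=\sum_aD_a\le d$. Assign the budget $d-D$ to the impulses. The spike–chirp dictionary splits with these budgets, and the splitting can be computed in polynomial time.

*Proof:* Regard $K^T$ as a ring under pointwise multiplication. Let $u$ be the signal $t\mapsto\theta t$, and put $\mathcal L=\mathcal O[u]$. Because $\prod_{\tau\in T}(u-\theta\tau)=0$, the independent signals $1,u,\dots,u^{d-1}$ form a basis of $\mathcal L$, and
$$\mathcal L/\theta\mathcal L=\mathbb F_p[u]/(u^d).$$
Differences of distinct sample times are units of $\mathcal O$. By Lagrange interpolation, every $\mathcal O$-valued signal lies in $\theta^{1-d}\mathcal L$.

Let $\chi_a(t)=\zeta^{at^2}$. Expanding $(1+\theta^2)^{at^2}$ gives
$$\chi_a=\sum_{k<p}\frac1{k!}\prod_{l<k}(au^2-l\theta^2)+\theta^{2p}\rho,$$
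where $\rho$ is $\mathcal O$-valued. The last term lies in $\theta\mathcal L$. So $\chi_a\in\mathcal L$, and its reduction is $\exp(au^2)$, truncated below degree $d$. It follows that, for $i<p$, the signal
$$f_{a,i}=\chi_a\,\theta^i\binom ti=\frac{\chi_a}{i!}\prod_{l<i}(u-l\theta)$$
lies in $\mathcal L$ and reduces to $u^i\exp(au^2)/i!$.

We claim that the $f_{a,i}$ with $i<D_a$, together with $u^D,\dots,u^{d-1}$, form a basis of $\mathcal L$. It suffices to show that the $D$ series $u^i\exp(au^2)$ are independent over $\mathbb F_p$ modulo $u^D$. Even and odd $i$ can be treated separately. With $x=u^2$, both cases concern the series
$$x^l\exp(ax)\bmod x^{D/2},\qquad l<D_a/2.$$
The coefficient of $x^k$ here, multiplied by $k!$, is the $l$th derivative of $z^k$ at $z=a$. These numbers form a confluent Vandermonde matrix of order $D/2<p$ with distinct nodes. It is nonsingular, which proves the claim.

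We now apply Lemma 3.2. For a chirp, (1) yields
$$\theta^{1-D_a}\zeta^{at^2+bt}\in\sum_{i<D_a}\theta^{-(D_a-1-i)}[b]^if_{a,i}+\theta\mathcal L.$$
The impulse at $\tau$ is a nonzero multiple of
$$\prod_{\tau'\in T\setminus\{\tau\}}(t-\tau')=\sum_{i<d}q_i(\tau)\,t^{d-1-i}.$$
Division of $\prod_{\tau'\in T}(t-\tau')$ by $t-\tau$ shows that $q_i$ is a monic integer polynomial of degree $i$. After multiplication by $\theta^D$, the displayed signal belongs to
$$\sum_{i<d-D}\theta^{-(d-1-i-D)}q_i(\tau)\,u^{d-1-i}+\theta\mathcal L.$$
Both kinds of atom have the required form. □

*Proof of Theorem A:* Put $\eta=\varepsilon/(2J(J+1))$. Run the algorithm of Theorem 3.1 for each of the at most $d^J$ choices of budgets in Theorem 3.3, and keep the representations with at most $(1-\varepsilon)d$ terms.

To see that none is missed, take one with $k_*$ impulses and $k_a$ chirps of rate $a$. Let $D_a$ be the least even integer that is at least $k_a+\eta p$. Since $(J+1)\eta p\le\varepsilon d/2$ and $2J\le\varepsilon d/2$,
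$$d-\sum_aD_a\ge k_*+\varepsilon d-J(\eta p+2)\ge k_*+\eta p.$$
So the representation satisfies (2) for these budgets.

For the second assertion, apply the first with $\varepsilon/2$ in place of $\varepsilon$. (If $d<8J/\varepsilon$, exhaustive search finds a sparsest representation.) A nonempty list contains a sparsest representation. If the list is empty, the impulses give a representation with at most $d<\operatorname{opt}(s)/(1-\varepsilon/2)\le(1+\varepsilon)\operatorname{opt}(s)$ terms. □

The algorithm has a purely geometric consequence.

**Corollary 3.4:** In the setting of Theorem A, every signal in $\mathbb C^T$ has at most $d^{O(1)}$ representations with at most $(1-\varepsilon)d$ terms.

*Proof:* The choice of budgets above shows that any set of at most $(1-\varepsilon)d$ atoms is independent. So the representations in question correspond to the inclusion-minimal sets of at most this size whose span contains $s$.

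Let $X$ be the intersection of all spans of atoms that contain $s$. It is already the intersection of at most $d$ of them, so it has a basis $x_1,\dots,x_k$ over $\mathbb Q(\zeta)$ of polynomial bit length. A span that does not contain $X$ contains $\sum_iR^{i-1}x_i$ for fewer than $d$ integers $R$. With $N$ atoms there are at most $2^N$ spans. Hence some $1\le R\le d2^N$ gives a signal of polynomial bit length that lies in exactly the same spans as $s$. Apply Theorem A to that signal. □

### C. Gabor Dictionaries

Two new difficulties arise here. The number of blocks is unbounded, and a signal may be sparse in some places and dense in others. We will find candidates for each frame by solving local problems, and then join the candidates by dynamic programming.

Let $I_a=\{ah,\dots,ah+n-1\}$ be the support of frame $a$, and let $\Phi_a$ be its block of atoms. For a set $A$ of frames, put $I(A)=\bigcup_{a\in A}I_a$. A *cell* is an interval $\{jh,\dots,jh+h-1\}$. Each $I_a$ is a union of cells, and each cell lies in at most $J$ frames. Set
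$$q=\Big\lfloor\frac{\varepsilon h}{8J}\Big\rfloor,\qquad\eta=\frac{\varepsilon}{16J^2},\qquad L=\Big\lceil\frac{2J}\eta\Big\rceil.$$
We assume $p\ge8J^2/\varepsilon$, which ensures that $q\ge\eta p$.

A *pattern centered at $a_0$* consists of a nonempty set $A$ of frames at distance less than $L$ from $a_0$, a union $U\subset I(A)$ of cells, and budgets $D_a$ for $a\in A$. The budgets must be positive multiples of $q$ that satisfy
$$\sum_{a\in A'}(D_a+q)\le|U\cap I(A')|\qquad\text{for every }A'\subset A. \tag{4}$$
In particular, $D_a\le n\le q/\eta$. Up to translation, the number of patterns is therefore bounded in terms of $J$ and $\varepsilon$.

**Lemma 3.5 (Local Splitting):** The exceptional set in Theorem B can be chosen so that, for both kinds of window and every pattern, the matrix $[\Phi_a]_{a\in A}$ restricted to the rows $U$ splits with budgets $D_a$. The splitting can be computed in polynomial time.

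*Proof:* Write $w_a(t)=w(t-ah)$. Suppose that, possibly after rescaling rows and blocks, the $w_a$ are $\mathcal O$-valued on $U$ and
$$\text{the signals }w_a(t)\,t^i,\quad a\in A,\ i<D_a,\quad\text{are independent on $U$ modulo }\theta. \tag{5}$$
Then the signals $f_{a,i}=w_a(t)\binom{t-ah}i$ with $i<D_a$ extend, by impulses, to a basis of $\mathcal L=\mathcal O^U$. By (1),
$$\theta^{-2(D_a-1)}w_a(t)\zeta^{b(t-ah)}\in\sum_{i<D_a}\theta^{-2(D_a-1-i)}[b]^if_{a,i}+\theta\mathcal L,$$
and Lemma 3.2 applies. So we need only establish (5).

By (4) and Hall's theorem, there are disjoint sets $S_a\subset U\cap I_a$ of size $D_a+q$. If $a<a'$ and some $t\in S_a$ exceeds some $t'\in S_{a'}$, both points lie in $I_a\cap I_{a'}$, and we may exchange them. Thus we may assume that $S_a$ lies entirely to the left of $S_{a'}$. Consider the square matrix
$$\Xi(w)=\big(w_a(t)\,t^i\big),$$
whose rows are indexed by $t\in\bigcup_aS_a$ and whose columns are indexed by $a\in A$ and $i<D_a+q$.

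*Gaussian windows.* On $I_a$, the exponent of $z$ in $w_a(t)$ is $-2aht$, plus a function of $t$, plus a function of $a$. Let $\ell_a(t)=g_a-2aht$. Choose the integers $g_a$ so that, for consecutive members $a<a'$ of $A$, the lines $\ell_a$ and $\ell_{a'}$ cross at $\max S_a+\frac12$. The slopes decrease and the crossing points increase, so $\ell_a$ is strictly the lowest line on $S_a$.

Multiplying rows and blocks by powers of $z$ turns $w_a(t)$ into
$$\mathbf 1_{I_a}(t)\,z^{\ell_a(t)-\min_{a'\in A}\ell_{a'}(t)}.$$
These are polynomials in $z$. At $z=0$, the rescaled matrix $\Xi$ is block diagonal, with Vandermonde blocks $(t^i)_{t\in S_a}$. The blocks are nonsingular modulo $p$ because $S_a$ lies in an interval of at most $p$ integers. Since our rational $z$ is congruent to zero modulo $\theta$, (5) holds.

*Integer windows.* View $\det\Xi(w)$ as a polynomial over $\mathbb F_p$ in $w(0),\dots,w(n-1)$. The Gaussian calculation, with $z$ an indeterminate, shows that this polynomial is nonzero. Its degree is at most $|U|\le2Lp$.

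Suppose that (5) fails for an integer window $w$, with no rescaling. Then $\sum_aw_aP_a=0$ on $U$ for some polynomials $P_a$ over $\mathbb F_p$, not all zero, with $\deg P_a<D_a$. The tuples $(t^lP_a)_{a\in A}$ for $0\le l\le q$ give $q+1$ independent null vectors of $\Xi(w)$. A determinant vanishes to order at least the corank of its matrix, so $\det\Xi$ vanishes to order greater than $q$ at $w$. By Proposition 2.3, this happens on at most a fraction $2L/q\le2L/(\eta p)$ of $\mathbb F_p^n$.

Condition (5) is invariant under translation of the pattern. Let the exceptional set be the union of the failure sets of the boundedly many patterns. □

The next lemma shows that the local problems reach every frame, apart from a region where we can afford one atom per sample.

**Lemma 3.6 (Localization):** Let $s=\sum_a\Phi_ac_a$, and put $k_a=\|c_a\|_0$. There is a set $F$ of frames with two properties.

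1. $|I(F)|\le(1+\varepsilon)\sum_{a\in F}k_a$.
2. For each $a_0\notin F$, there is a pattern centered at $a_0$ such that $a_0\in A$, no frame outside $A$ meets $U$, and $k_a\le D_a-q$ for all $a\in A$.

*Proof:* Write $k(A)=\sum_{a\in A}k_a$. Among the sets that maximize $(1+\varepsilon)k(F)-|I(F)|$, let $F$ be a largest one. Comparison with the empty set gives the first property.

For a set $A'$ disjoint from $F$, put $X(A')=|I(A')\setminus I(F)|$. Comparison with $F\cup A'$ gives $X(A')\ge(1+\varepsilon)k(A')$. Since $F$ is largest, each frame outside $F$ contains a cell outside $I(F)$, so $X(A')\ge h|A'|/J$. Therefore
$$X(A')-k(A')\ge\tfrac\varepsilon2X(A')\ge4q|A'|.$$
Let $D_a$ be the least multiple of $q$ that is at least $k_a+q$, and put $E(A')=\sum_{a\in A'}(D_a+q)$. Since $D_a+q\le k_a+3q$,
$$X(A')\ge E(A')+q|A'|\qquad\text{whenever }A'\cap F=\emptyset. \tag{6}$$

Fix $a_0\notin F$. Call a frame *far* if its distance from $a_0$ is at least $L$, and let $F_0$ consist of $F$ and the far frames. Among the supersets of $F_0$, choose $F_1$ to maximize $E(F_1)-|I(F_1)|$. Let $A$ be the set of frames outside $F_1$, and let $U$ be the set of sample times outside $I(F_1)$. Comparison of $F_1$ with $F_1\cup A'$ gives (4). It remains to show that $a_0\notin F_1$.

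Put $Y=F_1\setminus F_0$. The far frames cover at most $2n$ points of $I(Y)$. Comparison of $F_1$ with $F_0$, followed by (6), gives
$$E(Y)\ge|I(Y)\setminus I(F_0)|\ge X(Y)-2n\ge E(Y)+q|Y|-2n.$$
Hence $|Y|\le2n/q\le2/\eta$.

Suppose that $a_0\in Y$. Let $Y'$ be its connected component in $Y$, where frames are adjacent if they overlap. Overlapping frames are at distance less than $J$, and $L\ge J|Y|$. So $I(Y')$ meets neither a far frame nor a frame of $Y\setminus Y'$. Deleting $Y'$ from $F_1$ therefore increases the objective by $X(Y')-E(Y')$, which is positive by (6). This contradicts the choice of $F_1$. □

*Proof of Theorem B:* For every pattern, restrict $s$ to $U$ and apply Lemma 3.5 and Theorem 3.1. A pattern has fewer than $2L$ blocks, so this takes polynomial time. For each frame $a$, collect all coefficient vectors assigned to it into a list $\mathcal C_a$.

Now give each frame a label, which is either a vector $x_a\in\mathcal C_a$ or a star. Call a labeling *feasible* if $s=\sum_a\Phi_ax_a$, summed over unstarred frames, on every cell that meets no starred frame. Its *cost* is
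$$\sum_{a\text{ unstarred}}\|x_a\|_0+|I(\text{starred frames})|.$$
Each constraint involves at most $J$ consecutive labels. So does each term of the cost, when the second part is counted cell by cell. Dynamic programming over the last $J$ labels finds a cheapest feasible labeling in polynomial time.

The residual of this labeling is supported on the starred frames. Since $n\le p$ and $w$ does not vanish on its support, the atoms of frame $a$ span all signals on $I_a$. Gaussian elimination thus represents the residual with at most $|I(\text{starred frames})|$ atoms. We obtain a representation of $s$ whose length is at most the cost.

Finally, apply Lemma 3.6 to a sparsest representation $(c_a)$. Its second property and the bound $q\ge\eta p$ show that $c_a\in\mathcal C_a$ for every $a\notin F$. Star the frames in $F$ and label the others by $c_a$. This labeling is feasible, and by the first property it costs at most $(1+\varepsilon)\operatorname{opt}(s)$. □

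## IV. Approximating General Signals

A tiny Euclidean perturbation can change every digit used in Section III. We repair this by rounding the data so that it falls exactly into every span of atoms that it nearly touches.

### A. Reduction to Exact Representation

Put $\Gamma=d!\,2^{\lambda d}$, and let $W$ be the span of some atoms. Append a variable column $y$ to a basis of atoms for $W$ and expand the minors. This shows that $W$ is defined by equations
$$\sum_{t,k}n_{t,k}\,\zeta^k\,y(t)=0,\qquad n_{t,k}\in\mathbb Z,\quad\sum_{t,k}|n_{t,k}|\le\Gamma. \tag{7}$$

**Lemma 4.1 (Rounding):** There is a number $C$ with $\log C=O(d^4+\lambda d^3)$ for which the following holds. Given a nonzero $\rho\in\mathbb Q(i,\zeta)^d$, one can compute in polynomial time a vector $z\in\mathbb Z[\zeta]^d$, of bit length polynomial in $d$ and $\lambda$, such that

1. $\langle z,\rho\rangle\ne0$, and
2. $z$ lies in every span $W$ of atoms with $\operatorname{dist}(\rho,W)\le\|\rho\|_2/C$.

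*Proof of Theorem C:* Start with $\rho_0=s$. While $\rho_k\ne0$, let $z_{k+1}$ be the rounding of $\rho_k$, and let $\rho_{k+1}$ be the component of $s$ orthogonal to $z_1,\dots,z_{k+1}$. By the first property of the rounding, the $z_k$ are independent. So the process stops within $d$ steps.

Choose an integer $Y\ge2$, of polynomial bit length, that bounds all conjugates of the left side of any equation (7) at any $z_l$. A nonzero value of that left side is an algebraic integer of $\mathbb Q(\zeta)$. Its norm is at least one in modulus, so the value has modulus at least $Y^{2-p}$. Put $R=Y^p+2$ and
$$s_k=\sum_{l\le k}R^lz_l.$$
When (7) is evaluated at $s_k$, the last nonzero term dominates the sum of the others. Hence a span of atoms contains $s_k$ if and only if it contains $z_1,\dots,z_k$.

Run the algorithm of Theorem A or B on each $s_k$. Take the largest $k$ for which it returns at most $(1+\varepsilon)m$ atoms, and let $\tilde s$ be the projection of $s$ onto their span. That span contains $z_1,\dots,z_k$, so $\|s-\tilde s\|_2\le\|\rho_k\|_2$.

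Let $W$ be the span of the atoms in $s_{\rm opt}$, and let $j\ge0$ be the largest index with $z_1,\dots,z_j\in W$. Then $\operatorname{opt}(s_j)\le m$, so $k\ge j$. Either $\rho_j=0$ or $z_{j+1}\notin W$. In both cases,
$$\|\rho_k\|_2\le\|\rho_j\|_2\le C\operatorname{dist}(\rho_j,W)=C\operatorname{dist}(s,W).$$
In the setting of Theorem A with $m\le(1-\varepsilon)d$, we can find a representation of $s_k$ with at most $m$ terms whenever one exists. The same argument then applies with threshold $m$. □

### B. Proof of the Rounding Lemma

Scale $\rho$ by a rational number so that $\frac12\le\|\rho\|_2\le1$. Define real-linear maps between signals and real arrays by
$$\mathsf X(y)_{t,j}=\frac2p\operatorname{Re}\big(y(t)\zeta^{-j}\big),\qquad\mathsf E(x)(t)=\sum_jx_{t,j}\zeta^j,$$
where $j$ runs modulo $p$. Since $p$ is odd, $\mathsf E\mathsf X$ is the identity. Set
$$\tau=\frac1{5\Gamma dp},\qquad Q=2^{(dp)^2}\tau^{-dp},\qquad C=Q/\tau.$$
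Since $p\le Jd$, the number $C$ has the stated size.

Apply Proposition 2.2 to a rational array whose entries are within $1/C$ of those of $\mathsf X(\rho)$. We obtain an integer array $x$ and an integer $1\le q\le Q$ with $\|x-q\mathsf X(\rho)\|_\infty\le2\tau$. Put $z=\mathsf E(x)$. Then
$$\|z-q\rho\|_2\le2\tau p\sqrt d<\tfrac12\le\|q\rho\|_2,$$
which proves the first property.

Suppose that $y\in W$ and $\|\rho-y\|_2\le1/C$. Then $\|x-q\mathsf X(y)\|_\infty\le3\tau$. Multiply an equation (7) for $W$ by $\zeta^{-j}$ and take real parts to get
$$\sum_{t,k}n_{t,k}\mathsf X(y)_{t,j-k}=0.$$
The integer $\sum_{t,k}n_{t,k}x_{t,j-k}$ therefore has modulus at most $3\tau\Gamma<1$, so it is zero. Multiplying by $\zeta^j$ and summing over $j$ shows that $z$ satisfies (7). Thus $z\in W$. □

*Remark 4.2:* We have not determined the complexity of the exact optimum when $\varepsilon=0$. Theorem B also makes no claim about particular classical windows, such as the unperturbed rectangular and Hann windows.

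## Appendix: Proof of Theorem 2.1

The interpolation step follows the method attributed above to [3]. The solution of the differential equation follows Kopparty [19].

Bounded $p$ can be handled by exhaustive search, and the case $D=p$ is trivial. Otherwise, $\ker V_D$ consists of the evaluations of polynomials of degree at most $k=p-D-1$. Choose $y$ with $V_Dy=\sigma$. It suffices to list the polynomials $P$ of degree at most $k$ that agree with $y$ at $A=\lceil k+\eta p\rceil$ or more points. We may assume $A\le p$. Put $\delta=\eta/4$ and $\kappa=A/(1+\eta)$, so that $\kappa\ge k$ and $\kappa\ge2\delta p$.

*Parameters.* Choose $r$ so that $3r^{-\delta/(1+\delta)}<\delta^5/4$, and let $H_r=\sum_{i\le r}1/i$. For a large integer $M$, define
$$W=\Big\lfloor\frac{(1+\delta)(r+1)M}{H_r}\Big\rfloor,\qquad\mathcal B(W)=\Big\{b\in\mathbb Z_{\ge0}^r:\sum_iib_i\le W\Big\}.$$
As $M\to\infty$, the rescaled set $\mathcal B(W)$ equidistributes in a simplex. So the mean of $|b|=\sum_ib_i$ is asymptotic to $WH_r/(r+1)\sim(1+\delta)M$. By Markov's inequality, at least a fraction $\delta/2$ of $\mathcal B(W)$ has $|b|\le(1+2\delta)M$ once $M$ is large. Comparison of volumes also gives
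$$\lim_{M\to\infty}\frac{|\mathcal B(W+M)|}{|\mathcal B(W)|}=\Big(1+\frac{H_r}{(1+\delta)(r+1)}\Big)^r\le e\,r^{1/(1+\delta)}.$$
Fix $M$, depending only on $\eta$, large enough for the Markov estimate and for
$$M^2\Big(\frac M{r+2}+1\Big)|\mathcal B(W+M)|<\frac{\delta^5}4M^3|\mathcal B(W)|. \tag{8}$$
We may assume $p>2M$.

*Interpolation.* We seek a nonzero polynomial $Q$ over $\mathbb F_p$ in the span of the monomials
$$X^xY_0^{y_0}Y_1^{y_1}\prod_{i=1}^rY_{i+1}^{b_i},$$
where $x<\delta M\kappa$, both $y_0$ and $y_1$ are less than $\delta M/2$, and $b\in\mathcal B(W)$ has $|b|\le(1+2\delta)M$. There are at least $\frac14\delta^5M^3p\,|\mathcal B(W)|$ such monomials.

For each $\alpha\in\mathbb F_p$, introduce variables $Z$ and $E$ and substitute
$$X=\alpha+Z,\qquad Y_0=y(\alpha)-\sum_{j=1}^{r+1}(-Z)^jY_j+Z^{r+2}E. \tag{9}$$
We require the result to be divisible by $Z^M$. Consider a resulting monomial whose degree in $Z$ is below $M$. Its degree in $E$ is below $M/(r+2)$, its degree in $Y_1$ is below $M$, and its exponent vector in $Y_2,\dots,Y_{r+1}$ lies in $\mathcal B(W+M)$. So the left side of (8) bounds the number of homogeneous linear conditions at each $\alpha$. There are fewer conditions in total than unknowns, and Gaussian elimination finds $Q\ne0$.

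Let $P^{[j]}$ denote the $j$th Hasse derivative, and write $Q[P]=Q(X,P,P^{[1]},\dots,P^{[r+1]})$. If $P(\alpha)=y(\alpha)$, Taylor's formula
$$P(\alpha)=\sum_j(-Z)^jP^{[j]}(\alpha+Z)$$
shows that (9) holds with $Y_j=P^{[j]}(X)$ and with some polynomial in $Z$ in place of $E$. So $Q[P]$ vanishes to order at least $M$ at $\alpha$. Its degree is less than $(1+4\delta)M\kappa=MA$. Hence $A$ agreements force $Q[P]=0$.

*Solving the equation.* Put $Q_0=Q$. Obtain $Q_{i+1}$ by differentiating $Q_i$ with respect to the variable $Y_j$ of largest index that occurs in it. The total degree in the $Y_j$ is below $2M<p$. So every $Q_i$ is nonzero, and within $2M$ steps we reach a polynomial in $X$ alone.

For a solution $P$, there is thus an $i$ with $Q_i[P]=0$ and $Q_{i+1}[P]\ne0$. The latter has degree below $Mp<p^2$, so it is nonzero at some $\xi\in\mathbb F_{p^2}$. Write $P=\sum_lc_l(X-\xi)^l$, and let $Y_j$ be the last variable in $Q_i$. For $l\ge1$, the coefficient of $(X-\xi)^l$ in $Q_i[P]$ equals
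$$\binom{l+j}j\,Q_{i+1}[P](\xi)\,c_{l+j}$$
plus a quantity determined by $c_0,\dots,c_{l+j-1}$. The multiplier of $c_{l+j}$ is determined by $\xi,c_0,\dots,c_j$, and it is nonzero when $l+j\le k<p$. So these data and $i$ determine $P$ recursively. We try all $p^{O(r)}$ possibilities and keep the polynomials over $\mathbb F_p$ for which $e=y-P$ meets the requirements of the theorem. □
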